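# Approximating Limit Proportions in Modal Logic with Counting Is TOWER-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proportion of large models that satisfy a formula of $K^\#$, the modal logic with counting that captures graph neural networks with truncated ReLU. On complete trees whose branching factor goes to infinity, it is TOWER-hard to tell limit 0 from limit 1, and TOWER-hard to decide convergence. On uniformly random directed graphs, for every fixed $0<\varepsilon<1/2$, it is TOWER-hard to tell whether the proportion is asymptotically at most $\varepsilon$ or at least $1-\varepsilon$. Hardness is under elementary reductions and for unbounded modal depth. We also show that the limits reached on trees are exactly the elements in $[0,1]$ of a field closed under $\exp$ and $\sin$.

## 1 Introduction

A formula that is not valid may still hold in most models. Ghosh and Schwarzentruber [7] study this weaker form of validity for $K^\#$, a modal logic with linear inequalities between numbers of successors. Their motivation is the verification of graph neural networks (GNNs). The logic has the same expressive power as GNNs with sum aggregation and truncated ReLU [3, 16], so the proportion of models of a formula is the probability that a network accepts a random input.

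For a given size, they place the counting of trees in #PSPACE and the counting of graphs in #EXPTIME. They also exhibit a formula whose proportion of trees does not converge. Turning to large graphs, they ask how hard it is to decide convergence, and whether approximation algorithms exist.

Passing to the limit often makes a logic easier. First-order validity on finite structures is undecidable, whereas almost sure validity is PSPACE-complete [9]. We show that $K^\#$ behaves in the opposite way. Its validity problem is PSPACE-complete [16], but its limit proportions cannot be approximated in elementary time.

The reason is that rare events compute with real numbers. In a tree of branching factor $n$, the formula
$$\alpha:=(\#p=\#q)\wedge(\#r=\#s)$$
has probability about $1/(\pi n)$. So $\#\alpha$ is asymptotically Poisson, and the probability of $\#\alpha=0$ tends to $e^{-1/\pi}$. The equation $\#\alpha=4(\#p'-\#q')$ then keeps only the values of $\#\alpha$ that are divisible by 4, which brings a cosine into the probability. Enough functions arise in this way to simulate arithmetic on towers of exponentials.

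- *Trees.* It is TOWER-hard to distinguish limit 0 from limit 1, and to decide convergence (Theorem 9).
- *Graphs.* For every fixed $0<\varepsilon<1/2$, it is TOWER-hard to distinguish proportions that are asymptotically at most $\varepsilon$ from those that are asymptotically at least $1-\varepsilon$ (Theorem 13).
- *Reached probabilities.* The limits on trees are known to be dense in $[0,1]$ [7]. We show that they form the unit interval of a field closed under $\exp$, $\sin$ and square roots of non-negative elements (Theorem 17).

| | $n$ given in binary [7] | $n\to\infty$ (this paper) |
|---|---|---|
| Trees | counting is in #PSPACE | approximation and convergence are TOWER-hard |
| Graphs | counting is in #EXPTIME | approximation is TOWER-hard |

*Figure 1. Here $n$ is the branching factor for trees and the number of vertices for graphs.*

All reductions are elementary and produce formulas of unbounded modal depth. Since formulas translate efficiently into GNNs [16], the lower bounds also hold when the input is a network. We prove no matching upper bound.

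**Outline.** Section 2 discusses related work and Section 3 fixes the definitions. Section 4 shows that a comparison problem for power series is TOWER-hard. Section 5 reduces it to trees and to graphs. Section 6 describes the limits on trees, and Section 7 lists open problems.

## 2 Related Work

First-order logic has a 0-1 law [6, 8], and Grandjean [9] showed that computing the limit is PSPACE-complete. For standard modal logic on random Kripke models, Halpern and Kapron [11] place the problem in $\Delta_2^p$.

Non-elementary asymptotic problems are known for much stronger logics. Compton, Henson and Shelah [5] obtain them for first-order logic over a random unary function. Haber, Hershko, Mirabi and Shelah [10] interpret a segment of arithmetic in the random graph, using first-order logic with an equicardinality quantifier. The idea of isolating small sets of vertices by equalities between counts appears in their work. Both of these logics have an undecidable validity problem. In $K^\#$ one cannot quantify over pairs of vertices, and our computation takes place in the numerical values of probabilities.

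Adam-Day et al. prove 0-1 and convergence laws for GNNs under non-degeneracy assumptions [2] or with averaging aggregation [1]. Benedikt and Zhukovskii [4] prove concentration results for aggregate terms. Our formulas exploit exact ties between sums, where concentration does not determine the truth value.

Lynch [12] showed that first-order limits on sparse random graphs are given by nested exponentials, which come from Poisson laws as they do here. The use of $\exp$ and $\sin$ to encode arithmetic goes back to Richardson [17]. We also rely on the finite bases for elementary functions due to Mazzanti [14] and Marchenkov [13].

## 3 Background and Preliminaries

### 3.1 Syntax and truth conditions

The formulas of $K^\#$ are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\xi\ge0,\qquad \xi::=c\mid 1_\varphi\mid\#\varphi\mid\xi+\xi\mid c\times\xi,$$
where $p$ is a proposition and $c$ is an integer. They are evaluated at a vertex of a finite directed graph whose vertices carry valuations. The expression $\#\varphi$ is the number of successors that satisfy $\varphi$, and $1_\varphi$ is the truth value of $\varphi$ at the vertex. We use the usual abbreviations, including $\Diamond\varphi$ for $\#\varphi\ge1$.

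### 3.2 Counting graphs and trees

We use the two proportions of [7].

- $\mu_n(\varphi)$ is the probability that $\varphi$ holds at a fixed vertex, called the root, of a random graph on $n$ vertices. Each of the $n^2$ directed edges, and each proposition at each vertex, is decided by an independent fair coin.
- $\mu^{\mathcal T}_n(\varphi)$ is the probability that $\varphi$ holds at the root of the complete $n$-ary tree, with propositions decided by independent fair coins. The depth of the tree is the modal depth of $\varphi$. Any larger depth gives the same value.

Write $x_+=\max(x,0)$ and $b_j=\binom{2j}{j}4^{-j}$. The sequence $b_j$ decreases, and $b_j\sim(\pi j)^{-1/2}$.

Let $B\sim\mathrm{Bin}(u,\frac12)$ and $B'\sim\mathrm{Bin}(v,\frac12)$ be independent. Then $B-B'+v\sim\mathrm{Bin}(u+v,\frac12)$, so for $j\ge0$,
$$\Pr(B=B')=\binom{u+v}{v}2^{-u-v},\qquad \frac{\Pr(B-B'=j)}{\Pr(B=B')}=\prod_{l=0}^{j-1}\frac{(u-l)_+}{v+l+1}.\tag{1}$$
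For $u=v=n$, the factor of index $l$ is at least $1-(2l+1)/n$. Hence
$$b_n(1-j^2/n)\le\Pr(B-B'=j)\le b_n.\tag{2}$$

### 3.3 The class TOWER

Let $T_0(x)=x$, $T_{k+1}(x)=2^{T_k(x)}$ and $\mathrm{tow}(k)=T_k(1)$. A function is *elementary* if, for some fixed $k$, it is computable in time $T_k$ of the input length. The class TOWER consists of the problems decidable in time $\mathrm{tow}(f(\text{input length}))$ with $f$ elementary [19].

Hardness is for elementary many-one reductions. For a promise problem, every image of the reduction must satisfy the promise. By the time hierarchy theorem, a TOWER-hard problem has no elementary algorithm.

The following problem is TOWER-hard directly from the definition: given a deterministic Turing machine $M$ and an integer $k$, does $M$ accept the empty word within $\mathrm{tow}(k)$ steps?

**Theorem 1** (Mazzanti [14], Marchenkov [13]). *Every elementary function $\mathbb N^m\to\mathbb N$ is a composition of projections, constants, $x+y$, $xy$, $(x-y)_+$, $\lfloor x/y\rfloor$ and $2^x$, where $\lfloor x/0\rfloor=0$.*

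## 4 Comparing Power Series

This section defines the problem that we later reduce to both trees and graphs.

**Definition 2.** Let $Q$ be a Boolean combination of integer linear inequalities in $j_1,\dots,j_m$. Let $\ell$ be an affine form in these variables with coefficients in $\{0,1,2,3\}$. Put $J=\{j\in\mathbb N^m: Q(j)\text{ and }4\mid\ell(j)\}$. The associated *gate* of arity $m$ is
$$F_J(x_1,\dots,x_m)=\sum_{j\in J}\ \prod_{s=1}^m\frac{x_s^{j_s}}{j_s!}.$$
A *gate expression* is the constant $1/2$, or a gate applied to gate expressions.

The functions $0$, $1$, $x+y$ and $xy$ are gates, with $J$ equal to $\emptyset$, $\{0\}$, $\{(1,0),(0,1)\}$ and $\{(1,1)\}$ respectively. Every gate expression has a non-negative real value.

**Definition 3.** The problem COMPARE is defined as:

- input: two gate expressions whose values $x,y$ are promised to satisfy $|x-y|\ge1/4$;
- output: whether $x>y$.

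**Theorem 4.** *COMPARE is TOWER-hard, already for a fixed finite set of gates of arity at most 64.*

We first work over the complex numbers. Consider the entire function
$$H(z)=\sum_{j\ge0}b_j^2\,\frac{z^j}{j!}.$$
A *term* is built from variables and the constant $i=\sqrt{-1}$ using $+$, $\times$, $\exp$ and $H$. Integers and subtraction are expressible by terms.

If the arguments of one of these four operations have modulus at most $X\ge1$, then the result has modulus at most $e^X\le T_2(X)$. Induction and Cauchy's estimate give, for a term $t$ with $L$ symbols and for $R\ge1$,
$$|t(z)|\le T_{2L}(R),\qquad |\partial t/\partial z_s(z)|\le T_{2L}(R+1)\qquad\text{whenever }\|z\|_\infty\le R.\tag{3}$$

**Definition 5.** A function $f:D\to\mathbb C$, with $D\subseteq\mathbb C^m$, is *approximable* if some term $t$ satisfies $|t(z,y)-f(z)|\le1/y$ for all $z\in D$ and all real $y\ge1$.

A uniform error $O(1/y)$ suffices, since $y$ can be replaced by an integer multiple of $y$. Every term is approximable. Constants are the case $m=0$.

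**Fact 6.** *Let $g_1,\dots,g_k$ be approximable on a real domain $D\subseteq\mathbb R^m$. Let $f$ be approximable on a set containing the image of $g=(g_1,\dots,g_k)$. Then $f\circ g$ is approximable on $D$.*

*Proof.* Let $t,t_1,\dots,t_k$ be terms for $f,g_1,\dots,g_k$. Put $r=y+\sum_s z_s^2$, which bounds $y$ and every $|z_s|$. We have $|g_j(z)|\le|t_j(z,1)|+1$. So by (3) there is an integer $h$, depending only on the terms, such that $t(\cdot,y)$ is $T_h(r)$-Lipschitz for the sup norm on the unit polydisc around $g(z)$.

Let $Y=y\exp^{(h)}(r)$, where $\exp^{(h)}$ is the $h$-fold iterate of $\exp$. This term has a real value at least $yT_h(r)$. Hence $t(t_1(z,Y),\dots,t_k(z,Y),y)$ is within $1/y$ of $t(g(z),y)$, and within $2/y$ of $f(g(z))$. ∎

The role of $H$ is to supply a logarithm. Let
$$\Omega=\{s\in\mathbb C:|s|\ge1,\ |\arg s|\le\pi/8\},\qquad c=2\pi^{-3/2}.$$

**Fact 7.** *There is a constant $c_0$ such that $sH(-s^2)=c\log s+c_0+O(1/|s|)$ uniformly on $\Omega$, where $\log$ is the principal branch.*

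*Proof.* Let $W=\cos\omega\cos\omega'$, with $\omega,\omega'$ independent and uniform on $(0,\pi/2)$. Then $\mathbb E\,W^{2j}=b_j^2$, so $H(-s^2)=\mathbb E\,e^{-s^2W^2}$. On $(0,1)$ the density of $W$ is
$$f(w)=\frac4{\pi^2}\int_w^1\frac{du}{\sqrt{(1-u^2)(u^2-w^2)}}=\frac4{\pi^2}\,\mathbf K\big(\sqrt{1-w^2}\big),$$
where $\mathbf K$ is the complete elliptic integral of the first kind. As $w\to0$, we have $\mathbf K(\sqrt{1-w^2})=\log(4/w)+O(w^2\log(1/w))$ [15, §19.12]. Extend $f$ by zero on $[1,\infty)$. Then for some constant $C$,
$$\Big|f(w)-\frac4{\pi^2}\log\frac4w\Big|\le Cw\qquad\text{for all }w>0.$$
On $\Omega$ we have $\operatorname{Re}s^2\ge|s|^2/2$. Therefore
$$\Big|sH(-s^2)-\frac{4s}{\pi^2}\int_0^\infty e^{-s^2w^2}\log\frac4w\,dw\Big|\le C|s|\int_0^\infty we^{-|s|^2w^2/2}\,dw=\frac C{|s|}.$$
For real $s>0$, the substitution $w\mapsto w/s$ shows that the subtracted quantity equals $c\log s+c_0$. This identity extends to $|\arg s|<\pi/4$ by analytic continuation. ∎

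**Fact 8.** *The constant $\log2$ and all elementary functions $\mathbb N^m\to\mathbb N$ are approximable.*

*Proof.* Put $g(s)=sH(-s^2)$. By Fact 7, uniformly for $s\in\Omega$ and $y\ge1$,
$$g(ys)-g(y)=c\log s+O(1/y),$$
$$y\big(eH(-(eys)^2)-H(-(ys)^2)\big)=\frac{g(eys)-g(ys)}{s}=\frac cs+O(1/y).$$
The left sides are terms, so $c\log s$ and $c/s$ are approximable on $\Omega$.

All further functions have real domains, and we use Fact 6 throughout. The constant $c=c/1$ is approximable. Since $9c^2=36/\pi^3>1$, so is $1/c=9\cdot c/(9c^2)$. Consequently, if $f$ is approximable and takes its values in $\Omega$, then $\log f$ and $1/f$ are approximable. This gives $1/2$, $\log2$, $2^x$, $\sin$, $\cos$, and $x^{\pm1/2}$ on $[1,\infty)$.

*Arctangent.* For real $x$, put $u_1=1+\sqrt{1+x^2}$ and $u_2=u_1+\sqrt{u_1^2+x^2}$. In the right half-plane, the map $w\mapsto w+|w|$ halves the argument. So $u_2\pm ix\in\Omega$, and
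$$\arctan x=-2i\big(\log(u_2+ix)-\log(u_2-ix)\big).$$
We obtain $\arctan$, $\pi=4\arctan1$ and $1/\pi$.

*Truncated subtraction.* For an integer $d$ we have $(2d+1)^2\ge1$ and
$$d_+=\frac d2\Big(1+\frac{2d+1}{\sqrt{(2d+1)^2}}\Big).$$

*Division.* For integers $x\ge0$ and $y\ge1$, put $z=(2x+1)/(2y)$. Its distance to $\mathbb Z$ is at least $1/(2y)$, so $y^2\sin^2\pi z\ge1$. Hence $\cot\pi z=y^2\sin\pi z\cos\pi z/(y^2\sin^2\pi z)$ is approximable. The classical formula for the floor gives
$$\lfloor x/y\rfloor=\lfloor z\rfloor=z-\frac12+\frac1\pi\arctan(\cot\pi z).$$
To cover $y=0$, use $(1-d)\lfloor x/(y+d)\rfloor$ with $d=(1-y)_+$. Theorem 1 and Fact 6 finish the proof. ∎

*Proof of Theorem 4.* Let $\mathrm{acc}(M,N)\in\{0,1\}$ say whether the machine with code $M$ accepts the empty word within $N$ steps. This function is elementary, so a fixed term $t_{\rm acc}$ approximates it. Let $t_{\log}$ approximate $\log2$.

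Given $(M,k)$, define $P_0=1$ and $P_{j+1}=\exp(\lambda P_j)$, where $\lambda$ is a variable. Then $P_k(\log2)=\mathrm{tow}(k)$. Let $U(\lambda)=t_{\rm acc}(M,P_k(\lambda),8)$, and let $L$ be its number of symbols. By (3), the closed term
$$t=U\big(t_{\log}(8\exp^{(2L)}(3))\big)$$
is within $1/8$ of $U(\log 2)$. Hence it is within $1/4$ of $\mathrm{acc}(M,\mathrm{tow}(k))$.

We now write the value of each subterm of $t$ as $z=x_0+ix_1+i^2x_2+i^3x_3$, where the $x_r$ are gate expressions. This is immediate for $i$, for sums and for products. For the exponential,
$$e^z=\sum_{j\in\mathbb N^4}i^{\,j_1+2j_2+3j_3}\prod_{r=0}^3\frac{x_r^{j_r}}{j_r!}.$$
Grouping the summands by the exponent of $i$ modulo 4 gives four gates.

For $H$, note that $\binom{2j}j$ is the constant term of $(2+v+v^{-1})^j$. So $H(z)$ is the constant term in $v,w$ of
$$\exp\Big(\frac z{16}(2+v+v^{-1})(2+w+w^{-1})\Big)=\prod_{r=0}^3\ \prod_{\sigma\in\{0,1\}^4}\exp\Big(i^r\,\frac{x_r}{16}\,v^{\sigma_1-\sigma_2}w^{\sigma_3-\sigma_4}\Big).$$
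Expand the 64 exponentials with indices $j_{r,\sigma}$. Taking the constant term imposes the two linear equations $\sum j_{r,\sigma}(\sigma_1-\sigma_2)=0$ and $\sum j_{r,\sigma}(\sigma_3-\sigma_4)=0$. Grouping by $\sum r\,j_{r,\sigma}$ modulo 4 gives four gates of arity 64, applied to copies of the expressions $x_r/16$.

The translation is at most exponential. For $t$ itself, output $x=x_0$ and $y=x_2+1/2$. Then $x-y=\operatorname{Re}t-1/2$. This is at least $1/4$ if $M$ accepts in time, and at most $-1/4$ otherwise. ∎

## 5 Complexity at Infinity

### 5.1 Complexity for tree models

**Theorem 9.** *The following problems are TOWER-hard.*

1. *Given $\varphi$ such that $\mu^{\mathcal T}_n(\varphi)$ tends to 0 or to 1, decide which.*
2. *Given $\varphi$, decide whether $\mu^{\mathcal T}_n(\varphi)$ converges.*

Say that $\alpha$ has *rate* $(x,r)$ if $n^r\mu^{\mathcal T}_n(\alpha)\to x\in[0,\infty)$. A number $x$ is *representable* if some formula has rate $(x,1)$. We show that the values of gate expressions are representable.

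The tree has a fixed shape, so formulas on disjoint sets of propositions are independent, and so are their counts. Before combining formulas we always rename them apart, and $p,q$ always denote fresh propositions. We write $\alpha^{\wedge k}$ for the conjunction of $k$ renamed copies of $\alpha$. The subtrees below the root are independent, so $\#\alpha\sim\mathrm{Bin}(n,\mu^{\mathcal T}_n(\alpha))$.

**Fact 10.** *Let $\alpha$ and $\beta$ have rates $(x,r)$ and $(y,r')$.*

1. *$\alpha\wedge\beta$ has rate $(xy,r+r')$.*
2. *If $r>1$, then $\Diamond\alpha$ has rate $(x,r-1)$.*
3. *If $r<1$ and $x>0$, then $\mathrm{tie}(\alpha):=\big(\#(\alpha\wedge p)=\#(\alpha\wedge q)\big)$ has rate $\big((\pi x)^{-1/2},(1-r)/2\big)$. Here both sides use the same copy of $\alpha$.*

*Proof.* Item 1 follows from independence. Let $m=n\mu^{\mathcal T}_n(\alpha)$. In item 2 we have $m\to0$, and $\Diamond\alpha$ has probability $m+O(m^2)$.

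In item 3 we have $m\to\infty$. Given $N=\#\alpha$, the tie has probability $b_N$. For fixed $\delta>0$, Chebyshev's inequality gives $\Pr(|N-m|>\delta m)=O(1/m)=o(m^{-1/2})$. Hence $\mathbb E\,b_N\sim(\pi m)^{-1/2}$. ∎

**Fact 11.** *Let $r\ge0$ and $r'>0$ be multiples of $1/4$. A formula of rate $(x,r)$ can be turned into one of rate $(x,r')$. The representable numbers include $1$, $1/2$ and $\pi$. They are closed under products, and under $1/x$ and $\sqrt x$ for $x>0$.*

*Proof.* Fact 10 gives the following rates.

| Formula | Rate |
|---|---|
| $\tau=\mathrm{tie}(\top)$ | $(\pi^{-1/2},1/2)$ |
| $\tau_1=\mathrm{tie}(\tau)$ | $(\pi^{-1/4},1/4)$ |
| $\tau_2=\mathrm{tie}(\Diamond\tau^{\wedge3})$ | $(\pi^{1/4},1/4)$ |
| $\iota=\mathrm{tie}(\Diamond(\tau^{\wedge2}\wedge\tau_1\wedge\tau_2))$ | $(1,1/4)$ |

To change the exponent, conjoin copies of $\iota$ until it lies in $r'+\mathbb N$. Then apply $\Diamond$ until it equals $r'$.

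So $\top$, $p$ and $\tau^{\wedge2}$ show that $1$, $1/2$ and $1/\pi$ are representable. Fact 10 gives closure under products and under $x\mapsto(\pi x)^{-1/2}$. Applying this map to $\pi^{-3}$ gives $\pi$. Applying it to $x/\pi$ gives $x^{-1/2}$, and hence $1/x$ and $\sqrt x$. ∎

**Fact 12.** *The representable numbers are closed under every gate.*

*Proof.* Let $\alpha_s$ have rate $(x_s,1)$ for $s=1,\dots,m$. Let $J$ be given by $Q$ and $\ell$, and define
$$\gamma_J:=Q(\#\alpha_1,\dots,\#\alpha_m)\ \wedge\ \ell(\#\alpha_1,\dots,\#\alpha_m)=4(\#p-\#q).$$
By independence,
$$\frac{\mu^{\mathcal T}_n(\gamma_J)}{b_n}=\sum_{j\in J}\ \frac{\Pr(\#p-\#q=\ell(j)/4)}{b_n}\prod_s\Pr(\#\alpha_s=j_s).$$
By (2), each fraction is at most 1 and tends to 1. The counts $\#\alpha_s$ converge in total variation to Poisson variables of means $x_s$. So the sum tends to $e^{-\sum x_s}F_J(x)$, and $\gamma_J$ has rate
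$$\big(\pi^{-1/2}e^{-\sum x_s}F_J(x),\ 1/2\big).$$
The case $J=\{0\}$ gives the positive number $\pi^{-1/2}e^{-\sum x_s}$. Divide by it using Fact 11. ∎

*Proof of Theorem 9.* Take an instance of COMPARE with values $x,y$. Facts 11 and 12 construct formulas $\alpha,\beta$ of rates $(x,1/2)$ and $(y,1/2)$. Each gate of the fixed finite set uses a bounded number of copies of its input formulas, so the construction is elementary.

By Chebyshev's inequality, $\#\alpha/\sqrt n\to x$ and $\#\beta/\sqrt n\to y$ in probability. Thus $\varphi:=(\#\alpha>\#\beta)$ has limit 1 if $x>y$, and limit 0 if $x<y$. This proves item 1.

For item 2 we use the oscillating example of [7], in the form
$$\chi:=\neg\Diamond(\#\top=2\#p-1).$$
Its probability is 1 for even $n$, and $(1-\Theta(n^{-1/2}))^n\to0$ for odd $n$. Hence $\mu^{\mathcal T}_n(\neg\varphi\wedge\chi)$ converges exactly when $\varphi$ has limit 1. ∎

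### 5.2 Complexity for graph models

**Theorem 13.** *Fix $0<\varepsilon<1/2$. Given $\varphi$ such that $\limsup\mu_n(\varphi)\le\varepsilon$ or $\liminf\mu_n(\varphi)\ge1-\varepsilon$, it is TOWER-hard to decide which.*

The proof for trees does not carry over. In a graph, all vertices look at the same rare set, so their counts in it are binomial with parameter $1/2$ rather than Poisson. We imitate the weights $x^j/j!$ with three sets $A,U,V$ such that $|A||U|/|V|\approx x$. These sets are huge, but their sizes do not grow with $n$.

A *scheme* is a list of names $X_1,\dots,X_N$, each with a *condition*. The condition $\theta_r$ of $X_r$ is a Boolean combination of linear inequalities in $\#X_1,\dots,\#X_{r-1}$ and of propositions, which we call *coins*.

To turn a scheme into formulas, take a power of two $K\ge N$ and $\log_2K$ further propositions. Their valuations are called *colours*. Define $X_r$ as the formula "the vertex has colour $r$ and satisfies $\theta_r$". We also write $X_r$ for the set of vertices that satisfy it. These sets are pairwise disjoint.

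Reveal the colours first. Then, for $r=1,\dots,N$, reveal the coins and outgoing edges of the vertices of colour $r$. For a condition $\theta$, let $[\theta]$ be its probability when the counts $\#X_s$ are independent $\mathrm{Bin}(|X_s|,\frac12)$ variables and the coins are fair. This is a function of the sizes of the sets that $\theta$ mentions. It is multiplicative over conditions that share no name and no coin.

Given what was revealed earlier, each of the $n_r$ vertices of colour $r$ joins $X_r$ independently with probability $[\theta_r]$. Thus, conditionally,
$$|X_r|\sim\mathrm{Bin}(n_r,[\theta_r]).\tag{4}$$

Some sets will be declared *small*. For each of them we check that its size is *tight*, that is, bounded in probability as $n\to\infty$. The constructions do not depend on $K$, and their guarantees hold for every admissible $K$. So $K$ can be chosen at the end.

**Fact 14** (sampling). *Let $\theta_1,\theta_2$ be conditions that mention only small sets and coins. Let $k\ge1$, and let $\eta\in(0,1)$ be rational. Let $S$ be the total size of the small sets defined so far. In elementary time one can extend the scheme so that it ends with two small sets $Z_1,Z_2$ having the following property. With probability at least $1-\eta-o(1)$, there is a number $\Lambda\ge T_k(S)$ such that*
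$$\big||Z_s|-\Lambda[\theta_s]\big|\le\Lambda^{2/3}\qquad(s=1,2).$$

*Proof.* Suppose first that $k=1$. Choose an integer $C$ with $8/C^2\le\eta/2$, and then an integer $h$ with $2^he^{-18C^2}/4\ge(32/\eta)^3$.

Add four sets $B_1,\dots,B_4$, which are not declared small. Their condition says that the vertex has no successor in any small set and that $h$ fresh coins are true. It has probability $\beta=2^{-S-h}$. Put $\nu=n/K$ and $m=\nu\beta$. Since $S$ is tight, $m\to\infty$ and $|B_j|/m\to1$ in probability.

For each of the four colours, Chebyshev's inequality shows that each of the bounds
$$|n_r-\nu|\le C\sqrt\nu,\qquad \big||B_j|-n_r\beta\big|\le C\sqrt{n_r\beta}$$
fails with probability at most $C^{-2}$. So, with probability at least $1-\eta/2-o(1)$,
$$\big||B_j|-m\big|\le3C\sqrt m\qquad(j=1,\dots,4).\tag{5}$$

Let $\rho:=(\#B_1=\#B_2)\wedge(\#B_3=\#B_4)$ and $\Lambda:=\nu[\rho]$. Under (5), formula (1) and the de Moivre–Laplace theorem give
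$$[\#B_1=\#B_2]=\frac{1+o(1)}{\sqrt{\pi m}}\exp\Big(-\frac{(|B_1|-|B_2|)^2}{4m}\Big)\ge\frac{e^{-9C^2}}{2\sqrt m}$$
for large $m$. The same holds for $B_3,B_4$. Hence, with probability at least $1-\eta/2-o(1)$,
$$\Lambda\ge2^{S+h}e^{-18C^2}/4\ge(32/\eta)^3\,2^S.\tag{6}$$
In the other direction, $[\#B_1=\#B_2]\le(|B_1|+|B_2|)^{-1/2}$. So $\Lambda\le\nu/m=2^{S+h}$ with probability $1-o(1)$, and $\Lambda$ is tight.

Give $Z_s$ the condition $\rho\wedge\theta_s$. By (4), its conditional mean is $(n_r/\nu)\Lambda[\theta_s]$. This mean is tight, so $|Z_s|$ is tight. The difference between the mean and $\Lambda[\theta_s]$ tends to 0 in probability, and the conditional variance is at most $2\Lambda$ with probability $1-o(1)$. A deviation of more than $\Lambda^{2/3}/2$ from the mean then has conditional probability at most $8\Lambda^{-1/3}$, which is at most $\eta/4$ under (6). This proves the case $k=1$.

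For general $k$, apply this case $k$ times with failure probability $\eta/k$. In the first $k-1$ applications take both conditions to be $\top$. Each of these raises the total size of the small sets from its current value $S'$ to at least $2(\Lambda-\Lambda^{2/3})\ge\Lambda\ge2^{S'}$. The last application uses $\theta_1,\theta_2$, and has $\Lambda\ge T_k(S)$. ∎

A *pair* $(\theta,\theta')$ consists of two conditions that mention only small sets and coins, with no coin in $\theta'$. In a given graph, it *encodes $x$ with error $\delta$* if
$$[\theta']>0\quad\text{and}\quad\big|[\theta]/[\theta']-x\big|\le\delta.$$
In that case $[\theta']\ge2^{-S}$, because $[\theta']$ is a multiple of $2^{-S}$. A fresh coin paired with $\top$ encodes $1/2$ exactly.

**Fact 15** (simulation of a gate). *Take a gate $F_J$ of arity $m\le64$, pairs $(\theta_s,\theta'_s)$ for $s=1,\dots,m$, an integer $k\ge1$ and a rational $\eta\in(0,1)$. In elementary time one can extend the scheme and construct a pair $(\theta,\theta')$ that mentions only new sets and has the following property.*

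*Let $R\ge2$ and $0<\delta\le1/2$ satisfy $R/\delta\le\mathrm{tow}(k)$, and let $x\in[0,R-1]^m$. Outside an event of probability at most $\eta+o(1)$, if each $(\theta_s,\theta_s')$ encodes $x_s$ with error $\delta$, then $(\theta,\theta')$ encodes $F_J(x)$ with error $\Gamma\delta$, where $\Gamma=12Re^{1024R^2}$.*

*Proof.* We apply Fact 14 a total of $2m+1$ times, with height $k+3$ and failure probability $\eta/(2m+1)$. Assume that all applications succeed. In each of them, with the current value of $S$,
$$\Lambda\ge T_{k+3}(S)\ge\big(2^{S+1}(S+R)/\delta\big)^3,\qquad\text{so}\qquad\kappa:=2^S\Lambda^{-1/3}\le\frac{\delta}{2(S+R)}.$$
Lower-case letters denote the sizes of the corresponding sets.

*The sets.* First sample $U_0,V_0$ with conditions $\top,\top$. Their sizes lie in $[(1-\kappa)\Lambda,(1+\kappa)\Lambda]$, so
$$v_0\ge1/\delta,\qquad|u_0/v_0-1|\le\delta.\tag{7}$$
For each $s=1,\dots,m$, sample in the same way a set $A_s$ with $a_s\ge1/\delta$. Then sample $U_s,V_s$ with the conditions
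$$\theta_s\wedge\#A_s=0\qquad\text{and}\qquad\theta_s'\wedge\#A_s=1.$$
Put $\hat x=[\theta_s]/[\theta'_s]\le R$ and $\lambda=\Lambda[\theta'_s\wedge\#A_s=1]\ge\Lambda2^{-S}$. The probabilities of the two conditions have ratio $\hat x/a_s$. Hence $|u_s/\lambda-\hat x/a_s|\le\kappa$ and $|v_s/\lambda-1|\le\kappa$. Since $a_s\le S$, we get $|a_su_s/v_s-\hat x|\le2\kappa(S+R)\le\delta$ and $a_s/v_s\le2S\kappa\le\delta$. In summary,
$$a_s\ge1/\delta,\qquad a_s/v_s\le\delta,\qquad|a_su_s/v_s-x_s|\le2\delta.\tag{8}$$

*The pair.* Write $\#A=(\#A_1,\dots,\#A_m)$ and define
$$\theta:=Q(\#A)\ \wedge\ \ell(\#A)=4(\#U_0-\#V_0)\ \wedge\bigwedge_{s=1}^m(\#A_s=\#U_s-\#V_s),$$
$$\theta':=(\#U_0=\#V_0)\ \wedge\bigwedge_{s=1}^m(\#A_s=0\ \wedge\ \#U_s=\#V_s).$$
We have $[\theta']>0$. By (1),
$$\frac{[\theta]}{[\theta']}=\sum_{j\in J}\ \prod_{l<\ell(j)/4}f_{0,l}\ \prod_{s=1}^m\Big(\frac1{j_s!}\prod_{l<j_s}f_{s,l}\Big),\tag{9}$$
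where the indices $l$ start at 0 and
$$f_{0,l}=\frac{(u_0-l)_+}{v_0+l+1},\qquad f_{s,l}=\frac{(a_s-l)_+(u_s-l)_+}{v_s+l+1}.$$

*The error.* For $s\ge1$, put $\tilde x=a_su_s/v_s\le R$. Using $(a_s-l)_+(u_s-l)_+\ge a_su_s-l(a_s+u_s)$ and (8), we get
$$0\le\tilde x-f_{s,l}\le\frac{l(a_s+u_s)}{v_s}+\frac{\tilde x(l+1)}{v_s}\le l(1+R)\delta+R(l+1)\delta.$$
So $|f_{s,l}-x_s|\le3R(l+1)\delta$. Likewise, (7) gives $|f_{0,l}-1|\le3(l+1)\delta$. All these factors lie in $[0,R]$.

Replacing every $f_{0,l}$ by 1 and every $f_{s,l}$ by $x_s$ turns (9) into $F_J(x)$. The summand of index $j$ has $d=|j|+\ell(j)/4\le2|j|+1$ such factors, where $|j|=\sum j_s$. Replacing them one at a time changes their product by at most $3d^2R^d\delta\le3(4R)^{2|j|+1}\delta$. The total error is therefore at most
$$12R\delta\sum_{j\in\mathbb N^m}\prod_s\frac{(16R^2)^{j_s}}{j_s!}=12R\delta\,e^{16mR^2}\le\Gamma\delta.\qquad∎$$

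*Proof of Theorem 13.* By decreasing $\varepsilon$ we may assume that it is rational. Take an instance of COMPARE with values $x,y$, with $G\ge1$ gates in total and with depth $D$. Every gate satisfies $F_J(z)\le\exp(64\max_s z_s)$. So all intermediate values are at most $R-1$ for some $R=\mathrm{tow}(O(D))$.

Put $\delta_h=\Gamma^{h-D-1}/16$. Then $R/\delta_1\le\mathrm{tow}(k)$, where $k$ is a fixed multiple of $D$. Simulate the gates bottom-up by Fact 15, with this $k$ and with $\eta=\varepsilon/G$. The construction uses only $k$ and $\eta$. The numbers $R$ and $\delta_h$ are never written down.

By induction, outside an event of probability at most $\varepsilon+o(1)$, every gate of height $h$ receives inputs with error $\delta_h$ and returns an output with error $\delta_{h+1}$. We obtain pairs $(\theta_x,\theta_x')$ and $(\theta_y,\theta_y')$ that encode $x$ and $y$ with error $1/16$. The two pairs share no name and no coin.

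Add two last sets $W_1,W_2$ with conditions $\theta_x\wedge\theta_y'$ and $\theta_y\wedge\theta_x'$, and let $w_1,w_2$ be the probabilities of these conditions. When the simulation succeeds,
$$w_1-w_2=[\theta'_x\wedge\theta'_y]\Big(\frac{[\theta_x]}{[\theta_x']}-\frac{[\theta_y]}{[\theta_y']}\Big)$$
has the sign of $x-y$, and has absolute value at least $2^{-S}/8$. We output
$$\varphi:=(\#W_1>\#W_2).$$

Reveal the outgoing edges of the root, if they are not yet known, before revealing the edges and coins of the last two colours. The root has $(1+o(1))\,n/(2K)$ successors of each colour, in probability. Apart from the root itself, its successors with the colour of $W_s$ join $W_s$ independently with probability $w_s$. Hence, at the root,
$$\frac{2K}{n}\,\#W_s-w_s\to0\quad\text{in probability}.$$
Since $S$ is tight, the truth value of $\varphi$ agrees with $x>y$ with probability at least $1-\varepsilon-o(1)$. Unfolding the scheme into a formula costs one further exponential, so the reduction is elementary. ∎

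### 5.3 Approximation

**Corollary 16.** *Fix $0\le\gamma<1/2$. No elementary algorithm returns, for every $\varphi$, a rational within $\gamma$ of some adherence point of $(\mu_n(\varphi))_n$. In particular, there is no elementary $f$ such that $\mu_{f(|\varphi|)}(\varphi)$ is always that close to an adherence point. Both statements also hold for $\mu_n^{\mathcal T}$.*

*Proof.* Comparing the output with $1/2$ would solve the first problem of Theorem 9, or the problem of Theorem 13 with $\varepsilon<1/2-\gamma$. For an elementary $f$, the proportion at size $f(|\varphi|)$ can be computed in elementary time by enumeration. ∎

So Monte Carlo sampling, which [7] uses to estimate proportions, needs models of non-elementary size in the worst case before it reflects the asymptotic behaviour.

## 6 Probabilities That Are Reached

**Theorem 17.** *There is a subfield $\mathbb F$ of $\mathbb R$ such that the limits of the convergent sequences $\mu^{\mathcal T}_n(\varphi)$ are exactly the elements of $\mathbb F\cap[0,1]$. It contains $\pi$, and it is closed under $\exp$, $\sin$, $\cos$ and square roots of non-negative elements.*

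For instance, every rational in $[0,1]$ is a limit, and so are $1/\pi$ and $\sin1$. The only operation still missing is subtraction.

**Fact 18.** *If $x$ and $y$ are representable, then so is $(x-y)_+$.*

*Proof.* Take $\alpha,\beta$ of rates $(x,3/4)$ and $(y,3/4)$, and let $\gamma:=(\#\beta<\#p-\#q\le\#\alpha)$. Put $N=\#\alpha$ and $N'=\#\beta$. By (2),
$$b_n\big((N-N')_+-N^3/n\big)\le\Pr(\gamma\mid N,N')\le b_n(N-N')_+.$$
We have $\mathbb EN^3=O(n^{3/4})$. Also, $n^{-1/4}N\to x$ and $n^{-1/4}N'\to y$ in $L^2$. So $\gamma$ has rate $(\pi^{-1/2}(x-y)_+,1/4)$, and Fact 11 applies. ∎

*Proof of Theorem 17.* Let $\mathbb F$ consist of the representable numbers and their negatives. By Facts 11, 12 and 18, it is a field that contains $\pi$ and the square roots of its non-negative elements. For $x\ge0$,
$$e^x=F_{\mathbb N}(x),\qquad\cos x=F_{4\mathbb N}(x)-F_{4\mathbb N+2}(x),\qquad\sin x=F_{4\mathbb N+1}(x)-F_{4\mathbb N+3}(x).$$
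Negative arguments follow by inversion and symmetry.

A formula with limit $z$ has rate $(z,0)$, so $z\in\mathbb F$ by Fact 11.

Conversely, the limit 1 is reached by $\top$. Let $z\in\mathbb F\cap[0,1)$, and choose $k$ such that $w=1-(1-z)^{1/2^k}\le1/e$. Take $\alpha,\beta$ of rates $(ew,1)$ and $(1-ew,1)$. The formula $\#\alpha=1\wedge\#\beta=0$ has limit $ew\cdot e^{-ew}\cdot e^{-(1-ew)}=w$. The disjunction of $2^k$ renamed copies of it has limit $z$. ∎

**Corollary 19.** *The problem of deciding whether a constant built from $1,+,-,\times,\exp,\sin$ is zero reduces to deciding the convergence of $\mu^{\mathcal T}_n(\varphi)$.*

*Proof.* By induction, we compute formulas representing numbers $x,y$ such that the constant equals $x-y$. The inductive steps use $e^{x-y}=e^x/e^y$ and $\sin(x-y)=\sin x\cos y-\cos x\sin y$. Facts 12 and 18 then give a formula $\alpha$ of rate $(|x-y|,1)$. The formula $\Diamond\alpha$ has limit $1-e^{-|x-y|}$. With $\chi$ as in the proof of Theorem 9, the proportion of $\Diamond\alpha\wedge\chi$ converges exactly when $x=y$. ∎

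This zero test is decidable under Schanuel's conjecture [18]. We know of no unconditional algorithm for it.

**Remark 20.** The alternative limit $\mu'_\infty$ of [7] takes limits one level at a time, so it discards the rare events used here. It is conjectured there that $\mu'_\infty(\varphi)$ is always an adherence point of $(\mu^{\mathcal T}_n(\varphi))_n$. This fails for $\varphi=\Diamond(\#p=\#q)$. The inner formula has probability $b_n\to0$, so $\mu'_\infty(\varphi)=0$, whereas $\mu^{\mathcal T}_n(\varphi)=1-(1-b_n)^n\to1$.

## 7 Open Problems

- Are the promise problems of Theorems 9 and 13 in TOWER? Is convergence on trees decidable? By Corollary 19, a positive answer to the second question would give a zero test for constants built from $\exp$ and $\sin$.
- What is the complexity of approximation for each fixed modal depth?
- On graphs, does TOWER-hardness persist when the limit is promised to be exactly 0 or 1?
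- Do the lower bounds hold for the majority fragment of [7], in which all inequalities have the form $\#\varphi\ge\#\psi$?
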